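\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\abs}[1]{\vert#1\vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\law}{\overset{\mathcal{L}}{\longrightarrow}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\LARGE\bf Moment estimation for a tempered fractional Brownian motion
with drift via Descartes' rule of signs}
\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent{\bf Abstract.}~~Let $X_t=\mu t+\sigma B_{H,\lambda}(t)$ be a
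tempered fractional Brownian motion with drift, sampled with a fixed step
$\alpha$. The main theorem of El Omari and Nadarajah \cite{EN} states that a
moment estimator of $(\sigma^2,H,\lambda)$ is consistent almost surely and in
mean square, provided that $H>1/2$, $\lambda$ is below an explicit bound and
$\alpha$ is large. We give a short elementary proof which needs none of these
three conditions. The moments are integrals of polynomials with at most six
terms against a gamma weight, and identifiability follows by counting zeros.
The same count yields the mean square rate and asymptotic normality.

\section{Introduction}
\label{Sec.1}

The tempered fractional Brownian motion (tfBm) $B_{H,\lambda}$ of Meerschaert
and Sabzikar \cite{MS} is a Gaussian process with stationary increments. Its
moving average kernel is a power, governed by $H>0$, damped at an exponential
rate $\lambda>0$. It serves as a model for turbulent wind speeds and
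geophysical flows. On the statistical side, wavelet estimators are studied in
\cite{BDS}, and Vasicek models driven by a tfBm in \cite{MRD}. We consider the
model
\begin{equation}
\label{Model}
X_t=\mu t+\sigma B_{H,\lambda}(t),\qquad t\geq 0,
\end{equation}
observed at the times $0,\alpha,2\alpha,\ldots$, where $\mu\in\R$ and
$\theta=(\sigma^2,H,\lambda)\in(0,\infty)^3$ are unknown.

Following the generalized method of moments of Barboza and Viens \cite{BV},
El Omari and Nadarajah \cite{EN} estimate $\theta$ by fitting a vector
$V(\theta)$ of three variances of filtered observations. Their main result
\cite[Theorem 2]{EN} concerns a compact rectangle
\begin{equation}
\label{oldTheta}
\Theta\subset\left\lbrace(\sigma^2,H,\lambda):\ \sigma^2>0,\ H>1/2,\
0<\lambda<e^{(\psi(H+1/2)+\psi(H))/2}\right\rbrace
\end{equation}
with $\theta$ in its interior, $\psi$ being the digamma function. It gives
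consistency, almost surely and in $L^2(\Omega)$, for all $\alpha$ above a
threshold $\alpha^*$ depending on $\Theta$. The difficulty is to show that
$V(\theta)$ determines $\theta$. For this, \cite{EN} bounds the Bessel function
$K_H$ and its derivative in $H$, finds the signs of the seven principal minors
of an auxiliary Jacobian matrix for large $\alpha$, applies a global univalence
theorem from \cite{OPR}, and then passes from the auxiliary mapping to $V$. We
know of no other proof.

Here we prove the theorem for every $\alpha>0$ and every compact
$\Theta\subset(0,\infty)^3$, without Bessel functions, minors or univalence
theorems. The components of $V(\theta)$ are integrals of three fixed
polynomials in $x=e^{-\alpha^2/(4u)}$ against a multiple of a gamma density in
$u$. A nonzero combination of these polynomials has at most six terms, hence at
most five positive zeros. Three of them lie at $x=1$, which leaves at most two
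in $(0,1)$. Two different gamma weights also cross at most twice, and this
forces their integrals to differ.

The ingredients are known. The description of a tfBm through a stationary
process with Mat\'ern covariance is the viewpoint of Lim and Eab \cite{LE}.
That this covariance is a gamma mixture of Gaussian kernels is classical (see,
e.g., \cite[Section 2.1]{EPW}). Testing a function against another with the
same sign changes is the standard argument for Chebyshev systems \cite{KS}.
Zero counting has been used for identifiability of mixtures in \cite{LR} and of
covariance kernels in \cite{KL}, and \cite[Remark 2]{SSBB} suggests total
positivity as a route to uniqueness for mixtures of Gaussian covariances. Our
contribution is to observe that these tools settle identifiability for the
estimator of \cite{EN}. No result of \cite{EN} or \cite{BV} is used in the
proofs. The drift estimator and the Gladyshev-type estimators of \cite{EN} are
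independent of that theorem and are not discussed.

Section \ref{Sec.2} derives the mixture formula. Section \ref{Sec.3} defines
the estimator and proves the limit theorems, and Section \ref{Sec.4} contains
closing comments. Appendix A proves two standard lemmas for completeness. The
identifiability argument is in Appendix B.

All random variables live on one probability space
$(\Omega,\mathcal{F},\mathbb{P})$. We write $\norm{\cdot}$ for the Euclidean
norm, a prime for transposition, $\law$ for convergence in law, and
$\ii=\sqrt{-1}$.

\section{Preliminary results}
\label{Sec.2}

Put $k(s)=s^{H-1/2}e^{-\lambda s}$ for $s>0$ and $k(s)=0$ otherwise. Given a
two-sided standard Brownian motion $B$, the tfBm is
\begin{equation*}
B_{H,\lambda}(t)=\int_\R\left[k(t-s)-k(-s)\right]B(ds).
\end{equation*}
Since $k\in L^1(\R)\cap L^2(\R)$, the integral
$U_t=\sigma\int_\R k(t-s)B(ds)$ defines a centered stationary Gaussian process,
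and
\begin{equation}
\label{XU}
X_t=\mu t+U_t-U_0.
\end{equation}

\begin{lemma}
\label{LEM-mix}
The covariance $R_\theta(\tau)=\Cov(U_\tau,U_0)$ is given by
\begin{equation}
\label{mix}
R_\theta(\tau)=\int_0^\infty e^{-\tau^2/(4u)}\,w_\theta(u)\,du,
\qquad
w_\theta(u):=\frac{\sigma^2\,\Gamma(H+1/2)}{2\sqrt{\pi}}\,
u^{H-1}e^{-\lambda^2u}.
\end{equation}
Moreover, $\sum_{p\in\Z}\abs{R_\theta(\alpha p)}<\infty$ for every $\alpha>0$.
\end{lemma}

\begin{proof}
The Fourier transform of $k$ is
$\widehat{k}(\omega)=\Gamma(H+1/2)(\lambda+\ii\omega)^{-H-1/2}$, so that
\begin{equation*}
\abs{\widehat{k}(\omega)}^2
=\frac{\Gamma(H+1/2)^2}{(\lambda^2+\omega^2)^{H+1/2}}
=\Gamma(H+1/2)\int_0^\infty u^{H-1/2}e^{-(\lambda^2+\omega^2)u}\,du.
\end{equation*}
Insert this in Plancherel's identity
$R_\theta(\tau)=\frac{\sigma^2}{2\pi}\int_\R e^{\ii\omega\tau}
\abs{\widehat{k}(\omega)}^2d\omega$. The double integral converges absolutely
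because $\widehat{k}\in L^2(\R)$, and
$\int_\R e^{\ii\omega\tau-u\omega^2}d\omega=\sqrt{\pi/u}\,e^{-\tau^2/(4u)}$
gives \eqref{mix}. Finally, comparison with an integral shows that
$\sum_{p\in\Z}e^{-\alpha^2p^2/(4u)}\leq 1+2\sqrt{\pi u}/\alpha$, which is
integrable against $w_\theta$.
\end{proof}

\section{Estimation of the noise parameters $(\sigma^2,H,\lambda)$}
\label{Sec.3}

We recall the estimator of \cite{EN}. Fix $\alpha>0$ and let
$Y(t)=X_{t+2\alpha}-2X_{t+\alpha}+X_t$. By \eqref{XU}, $Y$ is also the second
difference of $U$. It is therefore centered, stationary and Gaussian, with
covariance
\begin{equation}
\label{gamma}
\gamma_\theta(\tau)=R_\theta(\tau-2\alpha)-4R_\theta(\tau-\alpha)
+6R_\theta(\tau)-4R_\theta(\tau+\alpha)+R_\theta(\tau+2\alpha).
\end{equation}
The three filters
\begin{equation*}
\cA_1=(0,1,0,-1),\qquad \cA_2=(0,1,-2,1),\qquad \cA_3=(1,-1,-1,1)
\end{equation*}
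produce the sequences $\varphi_l(j)=\sum_{q=0}^3\cA_l(q)Y(\alpha(j-q))$,
$j\geq 3$. Their covariances
\begin{equation}
\label{cross}
r_{l,m}(p):=\E\left[\varphi_l(j+p)\varphi_m(j)\right]
=\sum_{q,s=0}^3\cA_l(q)\cA_m(s)\,\gamma_\theta(\alpha(p-q+s))
\end{equation}
are absolutely summable in $p$ by Lemma \ref{LEM-mix}. Taking $l=m$ and $p=0$,
we find that the vector of variances $V(\theta)=(r_{l,l}(0))_{l=1,2,3}$ is
\begin{equation}
\label{V}
V(\theta)=\B\varrho_\theta(\alpha),\qquad
\B=\begin{pmatrix}2&0&-2&0\\ 6&-8&2&0\\ 4&-2&-4&2\end{pmatrix},\qquad
\varrho_\theta(\alpha)=\left(\gamma_\theta(\alpha p)\right)_{p=0,1,2,3}.
\end{equation}
Given a compact set $\Theta\subset(0,\infty)^3$, the estimator is any
measurable choice of
\begin{equation}
\label{MME}
\widehat{\theta}_N\in\underset{\vartheta\in\Theta}{\arg\min}\,
\norm{S_N-V(\vartheta)}^2,
\qquad
S_N:=\Bigg(\frac{1}{N-2}\sum_{j=3}^N\varphi_l(j)^2\Bigg)_{l=1,2,3}.
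\end{equation}
The minimum is attained since $V$ is continuous (Lemma \ref{LEM-inj}).

\begin{theorem}
\label{TH1}
Let $\alpha>0$ and let $\Theta\subset(0,\infty)^3$ be any compact set
containing the true parameter $\theta$. Then $\widehat{\theta}_N\to\theta$
almost surely and in $L^2(\Omega)$ as $N\to\infty$. More precisely,
$\E\norm{\widehat{\theta}_N-\theta}^2=\OO(1/N)$.
\end{theorem}

\begin{remark}
Theorem \ref{TH1} contains \cite[Theorem 2]{EN} and shows that every positive
number may serve as $\alpha^*$ there. The set $\Theta$ need not be a rectangle
or satisfy \eqref{oldTheta}, and $\theta$ may lie on its boundary.
\end{remark}

\begin{proof}[Proof of Theorem \ref{TH1}]
By Lemma \ref{LEM-inj}, $V$ is injective and of class $C^1$, and
$\nabla V(\theta)$ is invertible. Hence there is $c>0$ such that
\begin{equation*}
\norm{V(\vartheta)-V(\theta)}\geq c\,\norm{\vartheta-\theta}
\qquad\mbox{for all }\vartheta\in\Theta.
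\end{equation*}
Indeed, such a bound holds in a small open ball around $\theta$ by the
invertibility of $\nabla V(\theta)$. On the rest of $\Theta$, which is compact,
the ratio $\norm{V(\vartheta)-V(\theta)}/\norm{\vartheta-\theta}$ is continuous
and positive. Since $\widehat{\theta}_N$ is a minimizer in \eqref{MME},
\begin{equation*}
c\,\norm{\widehat{\theta}_N-\theta}
\leq\norm{V(\widehat{\theta}_N)-S_N}+\norm{S_N-V(\theta)}
\leq 2\,\norm{S_N-V(\theta)}.
\end{equation*}
By Lemma \ref{LEM-Gauss} with $n=N-2$, the right hand side tends to zero almost
surely and its second moment is $\OO(1/N)$.
\end{proof}

\begin{theorem}
\label{TH2}
In the setting of Theorem \ref{TH1}, suppose that $\theta$ is an interior point
of $\Theta$. Let $J=\nabla V(\theta)$ and
$\bm{\Gamma}_{l,m}=2\sum_{p\in\Z}r_{l,m}(p)^2$, with $r_{l,m}$ as in
\eqref{cross}. Then
\begin{equation*}
\sqrt{N}\,\big(\widehat{\theta}_N-\theta\big)\law
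\NN\left(0,\,J^{-1}\bm{\Gamma}\,(J^{-1})'\right)
\qquad\mbox{as }N\to\infty.
\end{equation*}
\end{theorem}

\begin{proof}
By Lemma \ref{LEM-inj} and the inverse function theorem, $V$ maps the interior
of $\Theta$ onto an open neighbourhood of $V(\theta)$, with a $C^1$ inverse.
Almost surely, $S_N$ lies in this neighbourhood for all large $N$. The minimum
in \eqref{MME} is then zero, and $\widehat{\theta}_N=V^{-1}(S_N)$. Lemma
\ref{LEM-Gauss} gives $\sqrt{N}(S_N-V(\theta))\law\NN(0,\bm{\Gamma})$, and the
delta method finishes the proof.
\end{proof}

\begin{remark}
Theorem \ref{TH2} extends \cite[Theorem 3]{EN}, with one correction. The matrix
$\mathcal{C}(\theta)$ used there equals $-J^{-1}$, in agreement with our
statement. However, the formula printed there for $\bm{\Gamma}$, which follows
equation (2.8) of the arXiv version of \cite{BV}, merges positive and negative
lags and must be replaced by the one above. To see that the two differ, write
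$\gamma_p=\gamma_\theta(\alpha p)$. The printed $(1,1)$ entry is
$2\sum_p(4\gamma_p-2\gamma_{p+2})^2$, whereas \eqref{cross} gives
$2\sum_p(2\gamma_p-\gamma_{p+2}-\gamma_{p-2})^2$. The former is strictly larger
by Parseval's identity, since $\abs{4-2e^{2\ii\omega}}>2-2\cos 2\omega\geq 0$
for all $\omega$.
\end{remark}

\section{Conclusions}
\label{Sec.4}

The three variances used in \cite{EN} determine $(\sigma^2,H,\lambda)$ on the
whole of $(0,\infty)^3$, whatever the sampling step. As a result, the moment
estimator is consistent on any compact parameter set, and asymptotically normal
at its interior points. The injectivity of the moment mapping and the
invertibility of its Jacobian both come from one count of zeros.

That count is exact for the present filters: six monomials allow five zeros, of
which three are forced. Longer filters introduce more monomials, and it would
be of interest to know which choices still identify the parameters for every
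step.

\section*{Appendix A. Technical lemmas}

The first lemma is the weak form of Descartes' rule of signs. The second is a
special case of the ergodic theorem and of the Breuer--Major theorem for vector
sequences \cite{BM,Ar}. Both have short direct proofs.

\begin{lemma}
\label{LEM-Des}
A nonzero real polynomial with at most $n$ monomials has at most $n-1$ zeros in
$(0,\infty)$, counted with multiplicity.
\end{lemma}

\begin{proof}
A single monomial has no positive zero. If there are several, divide by the
lowest power of the variable and differentiate. This removes one monomial and,
by Rolle's theorem, lowers the number of positive zeros by at most one. The
claim follows by induction.
\end{proof}

\begin{lemma}
\label{LEM-Gauss}
Let $(\varphi_1(j),\varphi_2(j),\varphi_3(j))_{j\geq 1}$ be a centered
stationary Gaussian sequence whose covariances satisfy
$M:=\sum_{l,m}\sum_{p\in\Z}\abs{r_{l,m}(p)}<\infty$. Define $T_n\in\R^3$ and
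$\bm{\Gamma}$ by
\begin{equation*}
T_{n,l}=\frac{1}{n}\sum_{j=1}^n\left(\varphi_l(j)^2-r_{l,l}(0)\right),
\qquad
\bm{\Gamma}_{l,m}=2\sum_{p\in\Z}r_{l,m}(p)^2.
\end{equation*}
Then $n\,\E[T_nT_n']\to\bm{\Gamma}$, $T_n\to 0$ almost surely, and
$\sqrt{n}\,T_n\law\NN(0,\bm{\Gamma})$.
\end{lemma}

\begin{proof}
A centered Gaussian pair satisfies $\Cov(\xi^2,\zeta^2)=2\Cov(\xi,\zeta)^2$.
Hence
\begin{equation*}
n\,\E[T_{n,l}T_{n,m}]
=2\sum_{\abs{p}<n}\Big(1-\frac{\abs{p}}{n}\Big)r_{l,m}(p)^2
\longrightarrow\bm{\Gamma}_{l,m}.
\end{equation*}
Fix $b\in\R^3$. The covariance matrix $\Sigma$ of the $3n$ variables
$\varphi_l(j)$, $j\leq n$, is symmetric with absolute row sums at most $M$, so
its operator norm is at most $M$. Let $D$ be the diagonal matrix with entry
$b_l$ at the index $(l,j)$. Diagonalizing $\Sigma^{1/2}D\Sigma^{1/2}$ shows
that $n\,b'T_n$ has the law of
\begin{equation*}
\sum_{i=1}^{3n}\nu_{n,i}\,(\zeta_i^2-1),
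\qquad\abs{\nu_{n,i}}\leq M\norm{b},
\end{equation*}
where the $\zeta_i$ are independent standard normal variables. The fourth
moment of this sum is $\OO(n^2)$. Thus $\sum_n\E(b'T_n)^4<\infty$, and
$b'T_n\to 0$ almost surely. Next,
$\E e^{\ii s(\zeta_1^2-1)}=\exp(-s^2+\OO(\abs{s}^3))$ as $s\to 0$, and
$2n^{-1}\sum_i\nu_{n,i}^2=n\Var(b'T_n)\to b'\bm{\Gamma}b$. Therefore
\begin{equation*}
\E e^{\ii\sqrt{n}\,b'T_n}
=\exp\Big(-\frac{1}{n}\sum_{i=1}^{3n}\nu_{n,i}^2+\OO(n^{-1/2})\Big)
\longrightarrow e^{-b'\bm{\Gamma}b/2}.
\end{equation*}
As $b$ is arbitrary, the lemma follows.
\end{proof}

\section*{Appendix B. Injectivity of the mapping
$\theta\mapsto\B\varrho_\theta(\alpha)$}

Fix $\alpha>0$ and put $x(u)=e^{-\alpha^2/(4u)}$. This is an increasing
bijection of $(0,\infty)$ onto $(0,1)$. By \eqref{mix} and \eqref{gamma}, for
integer $p$ we have
$\gamma_\theta(\alpha p)=\int_0^\infty G_p(x(u))w_\theta(u)\,du$, where
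\begin{equation*}
G_p(x)=x^{(p-2)^2}-4x^{(p-1)^2}+6x^{p^2}-4x^{(p+1)^2}+x^{(p+2)^2}.
\end{equation*}
Thus \eqref{V} becomes
\begin{equation}
\label{Vint}
V(\theta)=\int_0^\infty\bm{P}(x(u))\,w_\theta(u)\,du,
\end{equation}
where $\bm{P}=\B\,(G_0,G_1,G_2,G_3)'$ has the components
\begin{align*}
P_1(x)&=10-8x-8x^4+8x^9-2x^{16},\\
P_2(x)&=70-112x+56x^4-16x^9+2x^{16},\\
P_3(x)&=28-28x-16x^4+26x^9-12x^{16}+2x^{25}.
\end{align*}
We use three facts about these polynomials.
\begin{itemize}
\item[\textbf{(i)}] They involve only the six monomials
$1,x,x^4,x^9,x^{16},x^{25}$.
\item[\textbf{(ii)}] They are linearly independent, since only $P_3$ contains
$x^{25}$ and $P_1$, $P_2$ are not proportional.
\item[\textbf{(iii)}] Each has a zero of multiplicity at least three at $x=1$.
Indeed, the value of $(x\frac{d}{dx})^sG_p$ at $x=1$ is the fourth central
difference of $p\mapsto p^{2s}$. For $s=0,1,2$ it equals $0,0,24$ respectively,
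whatever $p$ is, and each row of $\B$ sums to zero.
\end{itemize}

\begin{lemma}
\label{LEM-sign}
If $f:(0,\infty)\to\R$ is continuous and integrable and has at most two zeros,
then
\begin{equation*}
\int_0^\infty\bm{P}(x(u))\,f(u)\,du\neq 0.
\end{equation*}
\end{lemma}

\begin{proof}
Let $u_1,\ldots,u_d$, with $0\leq d\leq 2$, be the zeros at which $f$ changes
sign. We look for a combination $Q=b'\bm{P}$ such that
\begin{equation*}
Q(x(u_i))=0\quad(1\leq i\leq d),
\qquad
Q^{(s)}(1)=0\quad(3\leq s\leq 4-d).
\end{equation*}
These are $d+(2-d)=2$ homogeneous linear equations for $b\in\R^3$, so there is
a solution $b\neq 0$. By \textbf{(ii)}, $Q$ is not the zero polynomial. By
\textbf{(iii)}, it has a zero of multiplicity at least $5-d$ at $1$, in
addition to the $d$ zeros $x(u_i)\in(0,1)$. By \textbf{(i)} and Lemma
\ref{LEM-Des}, it has at most five positive zeros in all. Hence the $x(u_i)$
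are simple zeros, and $Q$ has no other zero in $(0,1)$.

It follows that $Q(x(u))$ and $f(u)$ change sign at exactly the same points.
Their product has a constant sign and vanishes at no more than two points.
Consequently
\begin{equation*}
b'\int_0^\infty\bm{P}(x(u))f(u)\,du=\int_0^\infty Q(x(u))f(u)\,du\neq 0.
\qedhere
\end{equation*}
\end{proof}

\begin{lemma}
\label{LEM-inj}
For every $\alpha>0$, the mapping $V:(0,\infty)^3\to\R^3$ is injective and of
class $C^1$, and its Jacobian matrix is invertible at every point.
\end{lemma}

\begin{proof}
By \eqref{mix}, $w_\theta(u)=\exp(\eta(\theta)'\ell(u))$, where
\begin{equation*}
\ell(u)=(1,\ \log u,\ u)',\qquad
\eta(\theta)=\Big(\log\frac{\sigma^2\Gamma(H+1/2)}{2\sqrt{\pi}},\ H-1,\
-\lambda^2\Big)'.
\end{equation*}
The mapping $\eta$ is injective. Its Jacobian matrix is triangular with
diagonal $(\sigma^{-2},1,-2\lambda)$, hence invertible. For any nonzero
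$a\in\R^3$, the function $a'\ell(u)$ has at most two zeros: either it is a
nonzero constant, or its derivative $a_2/u+a_3$ vanishes at most once.

Let $\theta\neq\vartheta$. The function $f=w_\theta-w_\vartheta$ vanishes only
where $(\eta(\theta)-\eta(\vartheta))'\ell(u)=0$, so it has at most two zeros.
By \eqref{Vint} and Lemma \ref{LEM-sign}, $V(\theta)\neq V(\vartheta)$.

Next, $\bm{P}$ is bounded on $(0,1)$. For $\theta$ in a compact set, $w_\theta$
and its partial derivatives in $\theta$ are bounded by one integrable function
$C\norm{\ell(u)}(u^{H_1-1}+u^{H_2-1})e^{-\varepsilon u}$, with
$C,H_1,H_2,\varepsilon>0$. Hence $V$ is of class $C^1$, and \eqref{Vint} may be
differentiated under the integral sign. For a nonzero $v\in\R^3$ this gives
\begin{equation*}
\nabla V(\theta)\,v=\int_0^\infty\bm{P}(x(u))f(u)\,du,
\qquad
f(u)=w_\theta(u)\,\big(\nabla\eta(\theta)\,v\big)'\ell(u).
\end{equation*}
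Since $\nabla\eta(\theta)v\neq 0$, this $f$ also has at most two zeros, and
Lemma \ref{LEM-sign} gives $\nabla V(\theta)v\neq 0$.
\end{proof}

\end{document}
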